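# Feasible sets that admit Lagrange-type duality under an equivalent DC description

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harada and Kuroiwa observed that equivalent systems of DC inequalities need not satisfy the same constraint qualifications. We determine what can be gained by changing the system, for an arbitrary nonempty closed feasible set $S\subseteq\mathbb R^n$ and without adding variables. First, $S$ has a description by one DC inequality for which Lagrange-type duality holds for all DC objectives, with a suitable set of dual parameters and with dual attainment, if and only if $S$ is a countable union of convex sets and relatively open pieces of epigraphs of DC functions. Second, $S$ has a description by finitely many DC inequalities with Lagrange multipliers at all global solutions of all DC objectives if and only if it is covered by countably many DC surfaces compatibly with its tangent cones. Every description of such a set, and in particular of a closed semialgebraic set, can be repaired by changing only its DC decompositions. Third, for objectives whose convex part has a locally Lipschitz gradient, this repair is possible for every closed set. A Hölder continuous gradient is not enough.

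**MSC:** 90C26; 49N15; 26B25

**Keywords:** DC programming problem; Lagrange-type duality; constraint qualification; equivalent inequality systems; DC surface

## 1 Introduction

A constraint qualification is a property of the inequalities that describe a feasible set, and not of the set itself. In convex programming this dependence is harmless. The Farkas–Minkowski property (FM) characterizes the systems for which Lagrange duality holds for all convex objectives [1], and every nonempty closed convex set $C$ has a description with FM, namely $d_C\le 0$.

We ask what remains of this fact for differences of convex (DC) functions. Let $f_i,g_i:\mathbb R^n\to\mathbb R$ be convex, and consider

$$\text{minimize } f_0(x)-g_0(x)\quad\text{subject to } f_i(x)-g_i(x)\le 0,\quad i=1,\dots,m. \tag{P}$$

Every nonempty closed set $S$ is the feasible set of such a problem, since $|x|^2-d_S(x)^2$ is convex [2]. Lagrange-type duality for (P) was developed by Martínez-Legaz and Volle [3] and by Harada and Kuroiwa [4]. In [5], Harada and Kuroiwa replaced the constraints by their maximum, and showed that this equivalent inequality may satisfy the qualification when the original system does not, and conversely. Their result raises a basic question: *which feasible sets have some description for which duality holds?*

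The purpose of this paper is to answer this question in two forms, in every dimension and for all nonempty closed sets.

- Theorem 3 characterizes the sets that have a description by one DC inequality for which the duality formula holds with attainment. The set of dual parameters may be chosen, but must not depend on the objective.
- Theorem 4 characterizes the sets that have a description by finitely many DC inequalities with Lagrange multipliers for all DC objectives. For these sets, any given description can be repaired without changing its constraint functions.
- Theorem 5 shows that no condition on the set is needed if $\nabla f_0$ is locally Lipschitz.

The main work is the sufficiency part of Theorem 3. One convex function must be made affine along countably many convex pieces, which may cross and accumulate, while it remains curved enough along the other pieces.

Later optimality and duality criteria, such as those in [6, 7], concern a fixed description. Error bounds and exact penalties for DC systems are studied in [8], and sets with a DC distance function in [9]. The sets in our theorems need not have any DC error bound (Example 4). We use Zajíček's description of the singular points of convex functions [10], a special case of the DC implicit function theorem [11], and the method of testing a qualification with specially built objectives, which goes back to Gould and Tolle [12]. We prove the versions that we need.

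Section 2 fixes notation. Section 3 contains the theorems, their proofs and examples, and Section 4 summarizes them. The lemmas are proved in the Appendix.

## 2 Notations and preliminaries

Convex functions are real-valued on the whole space unless stated otherwise. We write $f^*$ for the conjugate, $\partial f$ for the subdifferential, $f'(x;v)$ for the directional derivative, and $f^+=\max\{f,0\}$. For a set $A$, we denote the distance function by $d_A$, the relative interior by $\operatorname{ri}A$, and the contingent cone at $x$ by $T_A(x)$. Standard facts of convex analysis are taken from [13]. For a convex function $h$, put

$$V_h(x)=\operatorname{span}(\partial h(x)-\partial h(x)),\qquad U_h(x)=V_h(x)^\perp .$$

The set $\partial h(x)-\partial h(x)$ is convex and symmetric, so every element of $V_h(x)$ is a nonnegative multiple of one of its elements.

A system of convex inequalities $\varphi_i\le0$, $i=1,\dots,m$, has FM if the set $\operatorname{cone}\operatorname{co}\bigcup_i\operatorname{epi}\varphi_i^*+\{0\}\times[0,+\infty)$ is closed.

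**Theorem 1** (see [1]) *If the system $\varphi_i\le 0$ has FM and its solution set $K$ is nonempty, then for every convex $f_0$,*

$$\inf_K f_0=\max_{\lambda_i\ge0}\ \inf_{\mathbb R^n}\Big(f_0+\sum_i\lambda_i\varphi_i\Big).$$

We need two geometric notions.

A *DC epigraph* is a set $\{x'+te: x'\in e^\perp,\ t\ge\psi(x')\}$, where $e$ is a unit vector and $\psi$ is DC on $e^\perp$. A *DC patch* is the intersection of a DC epigraph with an open ball.

A *DC surface* of dimension $k\in\{0,\dots,n\}$ is, after a permutation of the coordinates, the graph of a map $\mathbb R^k\to\mathbb R^{n-k}$ with DC components. Thus points and $\mathbb R^n$ itself are DC surfaces. Recall that $C^2$ functions are DC [14].

The following facts are standard. Part (ii) is a form of Robinson's error bound [15].

**Lemma 1** *Let $\varphi$ be convex and $K=\{\varphi\le0\}$.*

(i) *If $K\neq\emptyset$ and $d_K\le\tau\varphi^+$ for some $\tau>0$, then $\varphi\le0$ has FM.*

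(ii) *Let $C$ be closed and convex. If $C\cap K$ is bounded and $\varphi(x_0)<0$ for some $x_0\in C$, then $d_{C\cap K}\le\tau\max\{\varphi,d_C\}$ for some $\tau>0$.*

(iii) *Let $f_0$ be strongly convex, and let $\lambda$ maximize $\mu\mapsto\inf(f_0+\mu\varphi)$ on $[0,+\infty)$. Then the minimizer of $f_0+\lambda\varphi$ minimizes $f_0$ on $K$, and the two minimum values agree.*

## 3 Main results

Throughout, $S\subseteq\mathbb R^n$ is nonempty and closed. A *description* of $S$ is a finite family of pairs $(f_i,g_i)$ of convex functions with $S=\{x: f_i(x)\le g_i(x),\ i=1,\dots,m\}$. Let $\operatorname{Val}(\mathrm P)$ be the infimum in (P). For $y_i\in\operatorname{dom}g_i^*$ and $y=(y_1,\dots,y_m)$, put

$$L(x,\lambda,y_0,y)=f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)+\sum_{i=1}^m\lambda_i\big(f_i(x)-\langle x,y_i\rangle+g_i^*(y_i)\big).$$

Let $S(y)$ be the solution set of the convex system

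$$f_i(x)-\langle x,y_i\rangle+g_i^*(y_i)\le0,\qquad i=1,\dots,m. \tag{1}$$

Then $S(y)\subseteq S$, and $S(y)$ contains every $x\in S$ such that $y_i\in\partial g_i(x)$ for all $i$. We first recall the known duality theorem.

**Theorem 2** (Harada, Kuroiwa [4]; see [5, Theorem 2]) *Let $D_0\supseteq\bigcup_{x\in S}\partial g_0(x)$ and $D\supseteq\bigcup_{x\in S}\prod_i\partial g_i(x)$. If* (1) *is consistent and has FM for every $y\in D\cap\prod_i\operatorname{dom}g_i^*$, then*

$$\operatorname{Val}(\mathrm P)=\inf_{(y_0,y)\in D_0\times D}\ \max_{\lambda_i\ge0}\ \inf_{x\in\mathbb R^n}L(x,\lambda,y_0,y). \tag{2}$$

We say that a description by one inequality $f-g\le0$ *has strong duality* if there is a set $D\subseteq\operatorname{dom}g^*$ such that, for every DC objective:

- formula (2) holds with $D_0=\operatorname{dom}g_0^*$;
- the maximum over $\lambda$ is attained for every $(y_0,y)\in D_0\times D$;
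- the outer infimum is attained whenever (P) has a solution.

**Theorem 3** *The following statements are equivalent.*

(a) *Some description of $S$ by one inequality has strong duality.*

(b) *$S$ has a description by one inequality $f-g\le0$ such that, for every $x\in S$, the inequality* (1) *has FM for at least one $y\in\partial g(x)$.*

(c) *$S$ is a union of countably many convex sets and DC patches.*

We say that a description *has multipliers* for $f_0-g_0$ if, for every global solution $\bar x$ of (P) and every $y_0\in\partial g_0(\bar x)$, there are $y_i\in\partial g_i(\bar x)$ and $\lambda_i\ge0$ with $\inf_xL(x,\lambda,y_0,y)=\operatorname{Val}(\mathrm P)$. For such $y_i$ we have $L(\bar x,\lambda,y_0,y)=\operatorname{Val}(\mathrm P)+\sum_i\lambda_i(f_i-g_i)(\bar x)$. Hence the required equality is equivalent to

$$y_0\in\partial f_0(\bar x)+\sum_{i=1}^m\lambda_i(\partial f_i(\bar x)-y_i),\qquad \lambda_i(f_i-g_i)(\bar x)=0\quad(i=1,\dots,m). \tag{3}$$

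**Theorem 4** *The following statements are equivalent.*

(a) *Some description of $S$ has multipliers for every DC objective.*

(b) *For every description $(f_i,g_i)_{i=1}^m$ of $S$ there is a convex function $H$ such that $(f_i+H,g_i+H)_{i=1}^m$ has multipliers for every DC objective.*

(c) *There is a countable family of DC surfaces such that every $x\in S$ lies on a member $M$ with $T_M(x)\subseteq T_S(x)$.*

**Theorem 5** *For every description $(f_i,g_i)_{i=1}^m$ of $S$ there is a convex function $H$ such that $(f_i+H,g_i+H)_{i=1}^m$ has multipliers for every DC objective $f_0-g_0$ in which $f_0$ has a locally Lipschitz gradient.*

For semialgebraic sets the criteria become simpler.

**Corollary 1** *Let $S$ also be semialgebraic. Then the statements of Theorem 4 hold. The statements of Theorem 3 hold if and only if the points of $S$ that lie in no $n$-dimensional convex subset of $S$ can be covered by countably many convex subsets of $S$.*

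**Remark 1** The hypothesis of [5, Theorem 3] requires FM for all subgradients at feasible points, for the single inequality obtained by taking the maximum of the constraints. Hence Theorem 3(c) is necessary for that result to apply to any description of $S$.

**Remark 2** Two natural relaxations of Theorem 3(a) hold for every $S$. This explains our definitions.

First, drop the attainment of the outer infimum. Let $(s_j)$ be dense in $S$, and let $k=\sum_j\varepsilon_j|\cdot-s_j|$ be finite, with $\varepsilon_j>0$. Put $f=|\cdot|^2+k$ and $g=f-d_S^2$. For a suitable $y_j\in\partial g(s_j)$, the left side of (1) is at least $\varepsilon_j|x-s_j|$. Lemma 1(i), Theorem 1 and density give (2) with $D=\{y_j\}$.

Second, allow several inequalities and an arbitrary $D$. Append $n+1$ copies of the redundant inequality $0-(|x|^2+1)\le0$. If $|p-\bar x|^2=1+|\bar x|^2$, then the parameter $2p$ turns a copy into $\langle p,x-\bar x\rangle\ge0$. Such vectors $p$ exist in every direction, so these linear inequalities can isolate any $\bar x\in S$. Then (2) holds with attainment, but only by listing the feasible points. For this reason Theorem 4 requires the $y_i$ to be subgradients at the solution.

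We now prepare the proof that (c) implies (b) in Theorem 3. Assume (c). Since $S$ is closed, we can write $S=\bigcup_{k\in\mathbb N}P_k$, where each $P_k$ is compact and is either convex or contained in one of countably many DC patches $E_j\cap B_j\subseteq S$. Write

$$E_j=\{x: a_j(x)-b_j(x)\le\langle e_j,x\rangle\},$$

where $a_j,b_j$ are convex and constant along $e_j$. We may assume that $a_j$ and $b_j$ are Lipschitz, by replacing each with the supremum of its supporting affine functions at points of $B_j$. We may also assume that $a_j(0)=0$. Choose $\eta_j>0$ so small that

$$w(x)=\sqrt{1+|x|^2}+\sum_j\eta_ja_j(x)$$

is finite and Lipschitz. We use the following terms.

- A convex function $f$ is *rich* at $x$ if $f-\varepsilon w$ is convex near $x$ for some $\varepsilon>0$. Such an $f$ is strictly convex near $x$. A finite maximum of functions that are rich at $x$ is rich at $x$.
- An affine function $\ell$ *certifies* $x$ for $f$ if the set $K=\{f\le\ell\}$ satisfies $x\in K\subseteq S$, $\operatorname{diam}K\le1$, and $d_K\le\tau(f-\ell)^+$ for some $\tau>0$.
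- A pair $(f,X)$, with $X\subseteq S$, *secures* $x$ if some affine function certifies $x$ for every convex $\tilde f\ge f$ that equals $f$ on $X$.

Finally, a closed set $A\subseteq S$ is *tractable* if the following holds. Whenever $U,V$ are open, $A\cap U\subseteq V\subseteq U$, and $f$ is a convex function that is rich on $U$, there are a convex function $\hat f\ge f$ and a set $X$ such that:

(T1) $A\cap U\subseteq X\subseteq S\cap V$, and $X$ is closed relative to $U$;

(T2) $\hat f=f$ outside $V$, and $\hat f$ is rich on $U\setminus X$;

(T3) $(\hat f,X)$ secures every point of $X$.

Let $\mathcal T$ be the family of closed subsets of $S$ all of whose closed subsets are tractable. It contains $\emptyset$.

**Lemma 2** *Every $P_k$ belongs to $\mathcal T$.*

**Lemma 3** *Let $A\subseteq S$ be closed and let $A'\in\mathcal T$. Suppose that every point of $A\setminus A'$ is the center of a closed ball $B$ with $A\cap B\in\mathcal T$. Then $A\in\mathcal T$.*

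*Proof of Theorem 3* For $y\in\operatorname{dom}g^*$, write $\ell_y=\langle\cdot,y\rangle-g^*(y)$ and $\varphi_y=f-\ell_y$.

**(b) implies (a).** Choose one subgradient as in (b) for each $x\in S$, and let $D$ be the set of these choices. The sets $S(y)$, $y\in D$, are nonempty and cover $S$. By Theorem 1,

$$\max_{\lambda\ge0}\inf_xL(x,\lambda,y_0,y)=\inf_{x\in S(y)}\{f_0(x)-\langle x,y_0\rangle+g_0^*(y_0)\}.$$

Taking the infimum over $y$ and $y_0$ gives (2). If $\bar x$ solves (P), this infimum is attained by any $y_0\in\partial g_0(\bar x)$ together with the $y$ chosen for $\bar x$.

**(a) implies (c).** Let $\bar x\in S$, and take $f_0=|\cdot-\bar x|^2$ and $g_0=0$. The outer infimum in (2) is zero and is attained at some $y\in D$. Lemma 1(iii) gives $\bar x\in S(y)$. Thus $S=\bigcup_{y\in D}S(y)$. We distinguish two kinds of nonempty sets $S(y)$.

*First kind: $\varphi_y\ge0$ everywhere.* We show that there are only countably many such sets. Let $W$ be the linear space parallel to the affine hull of $S(y)$, and fix $z\in\operatorname{ri}S(y)$. Since $\varphi_y$ vanishes on $S(y)$, we have $0\in\partial f(z)-y\subseteq W^\perp$.

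For $a\in W^\perp$, the function $f_0=|\cdot-z|^2-\langle a,\cdot\rangle$ is minimized on $S(y)$ at $z$. The maximum over $\lambda$ is attained for this objective, so Lemma 1(iii) gives $a\in\lambda(\partial f(z)-y)$ for some $\lambda\ge0$. Hence $\partial f(z)-y$ spans $W^\perp$, and

$$\Omega=\operatorname{ri}S(y)+\operatorname{ri}\partial f(z)$$

is a nonempty open set. Every element of $\partial f(z)$ is a subgradient of $f$ at every point of $S(y)$. Therefore the single-valued map $(I+\partial f)^{-1}$ sends $\Omega$ into $\operatorname{ri}S(y)$. In particular, $\operatorname{ri}S(y)$ contains the image of a rational point.

Suppose that two sets $S(y)$ and $S(y')$ of the first kind have a common relative interior point. On $S(y)$, the function $\varphi_{y'}$ is affine and nonnegative, and it vanishes at that point. Hence $S(y)\subseteq S(y')$, and by symmetry the sets are equal. This proves countability.

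*Second kind: $\varphi_y$ takes a negative value.* The open set $\{f<g\}$ is a countable union of balls. It therefore suffices to cover the points $x\in S(y)$ with $f(x)=g(x)$. At such a point $\varphi_y(x)=0$, so $f'(x;e)<\langle y,e\rangle$ for some $e$ in a fixed countable dense set of unit vectors.

Choose rational numbers $\alpha,\beta$ with $f'(x;e)<\alpha<\beta\le\langle y,e\rangle$, and an integer $R\ge|y|$. Since $f'(\cdot;e)$ is upper semicontinuous, there is an open ball $B\ni x$ with rational center and radius on which $f'(\cdot;e)\le\alpha$. Let $F$ be the supremum of the affine functions that support $f$ at points of $B$, and put

$$G=\sup\{\ell_{y'}: y'\in\operatorname{dom}g^*,\ |y'|\le R,\ \langle y',e\rangle\ge\beta\}.$$

Both functions are finite and convex. We have $F=f$ on $B$ and $\ell_y\le G\le g$. Hence $E=\{F\le G\}$ satisfies $x\in E\cap B\subseteq S$.

On each line $x'+te$ with $x'\in e^\perp$, the function $F-\alpha t$ is nonincreasing and $G-\beta t$ is nondecreasing. Thus $F-G$ has exactly one zero $t=\psi(x')$ on that line, and $E=\{t\ge\psi(x')\}$. For $\gamma\in\{\alpha,\beta\}$, the minimum

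$$m_\gamma(x')=\min_{t\in\mathbb R}\big\{\max\{F,G\}(x'+te)-\gamma t\big\}$$

is attained at $t=\psi(x')$. The functions $m_\gamma$ are finite and convex, and $\psi=(m_\alpha-m_\beta)/(\beta-\alpha)$. So $E\cap B$ is a DC patch. It depends only on $(e,\alpha,\beta,R,B)$, which ranges over a countable set. This proves (c).

**(c) implies (b).** Let $O$ be the set of $x\in S$ such that $S\cap B\in\mathcal T$ for some closed ball $B$ centered at $x$. This set is open in $S$.

Suppose that $Z=S\setminus O$ is nonempty. By Baire's theorem, there are $x\in Z$, a closed ball $B$ centered at $x$, and an index $k$ with $Z\cap B\subseteq P_k$. Every point of $(S\cap B)\setminus P_k$ lies in $O$. Lemmas 2 and 3 give $S\cap B\in\mathcal T$, contrary to $x\in Z$. Hence $O=S$, and Lemma 3 with $A'=\emptyset$ shows that $S$ is tractable.

Apply tractability with $U=V=\mathbb R^n$ to the function $w+|\cdot|^2$. We obtain a convex function $f\ge w+|\cdot|^2$ that is rich outside $S$, and for which every point of $S$ is certified by some affine function.

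Let $\mathcal L$ be the family of affine functions $\ell$ such that $\{f\le\ell\}$ is a nonempty subset of $S$ of diameter at most $1$. Put $g=\sup_{\ell\in\mathcal L}\ell$. If $\ell\in\mathcal L$ and $\ell(x)>f(x)$, then $\ell<f$ on the sphere of radius $2$ about $x$. In that case $\ell(x)$ is at most the maximum of $f$ on this sphere. Hence $g$ is finite and convex. Clearly $f\le g$ on $S$.

Let $x\notin S$. Choose $r>0$ so that the closed ball of radius $2r$ about $x$ misses $S$ and $f$ is strictly convex on it. Then

$$\kappa=\min_{|u|=1}\{f(x)-2f(x+ru)+f(x+2ru)\}>0.$$

Given $\ell\in\mathcal L$, let the unit vector $u$ point from $x$ to a point of $\{f\le\ell\}$. The convex function $\chi(s)=(f-\ell)(x+su)$ is positive on $[0,2r]$ and is nonpositive at a later point. It is therefore decreasing on $[0,2r]$, and

$$\kappa\le\chi(0)-2\chi(r)+\chi(2r)\le\chi(0).$$

Thus $g(x)\le f(x)-\kappa$. We have proved that $S=\{f\le g\}$.

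Finally, let $x\in S$. If $f(x)=g(x)$, an affine function that certifies $x$ supports $g$ at $x$. It thus equals $\ell_y$ for some $y\in\partial g(x)$, and Lemma 1(i) gives FM. If $f(x)<g(x)$, take any $y\in\partial g(x)$. Then $\varphi_y(x)<0$, and $S(y)$ is bounded because $f$ grows quadratically. Lemma 1(ii) with $C=\mathbb R^n$, followed by Lemma 1(i), gives FM. □

Theorems 4 and 5 need two more lemmas. The first is Zajíček's theorem [10], with the tangent spaces recorded.

**Lemma 4** *Let $h$ be strongly convex. There is a countable family of DC surfaces such that every $x\in\mathbb R^n$ lies on a member $M$ of dimension $\dim U_h(x)$ with $T_M(x)=U_h(x)$.*

**Lemma 5** *Let $(f_i,g_i)_{i=1}^m$ describe $S$, let $h$ be convex, and put $H=h+\sum_{i=1}^m\max\{f_i,g_i\}$. Suppose that $\bar x$ solves* (P), *that $y_0\in\partial g_0(\bar x)$, and that $y_0\in\partial f_0(\bar x)+V_h(\bar x)$. Then* (3) *can be satisfied for the description $(f_i+H,g_i+H)_{i=1}^m$.*

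We also use the following consequence of the subgradient inequality. If $\bar x$ solves (P) and $y_0\in\partial g_0(\bar x)$, then

$$f_0(z)-f_0(\bar x)\ge\langle y_0,z-\bar x\rangle\qquad(z\in S). \tag{4}$$

*Proof of Theorem 4* Since $S$ has a description, (b) implies (a).

**(a) implies (c).** Take a description as in (a), and put

$$h=|\cdot|^2+\sum_{i=1}^m\max\{f_i,g_i\}. \tag{5}$$

If constraint $i$ is active at $x$, then $\partial f_i(x)$ and $\partial g_i(x)$ are both contained in $\partial\max\{f_i,g_i\}(x)$. Hence

$$\partial f_i(x)-\partial g_i(x)\subseteq V_h(x). \tag{6}$$

By Lemma 4, it suffices to prove that $U_h(x)\subseteq T_S(x)$ for $x\in S$. Suppose that $v\in U_h(x)\setminus T_S(x)$. For some $\varepsilon\in(0,|v|)$, the convex body

$$K=\{x+tv':0\le t\le\varepsilon,\ |v'-v|\le\varepsilon\}$$

meets $S$ only at its vertex $x$. Put $g_0=0$ and

$$f_0(z)=\max_{|a|=1}\Big\{\langle a,z\rangle-\max_{k\in K}\langle a,k\rangle\Big\}.$$

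This convex function is negative exactly on the interior of $K$, and it vanishes at $x$. So $x$ solves (P), and $f_0'(x;v)<0$. By (3) and (6), some $p_0\in\partial f_0(x)$ lies in $V_h(x)$. Then $0=\langle p_0,v\rangle\le f_0'(x;v)<0$, a contradiction.

**(c) implies (b).** Write a member $M$ of the family as $\{(x',x''):x''_j=a_j(x')-b_j(x')\text{ for all }j\}$, with $a_j,b_j$ convex. Put

$$h_M(x)=\sum_j\max\{x_j''+b_j(x'),\,a_j(x')\}.$$

If $x\in M$ and $v\in U_{h_M}(x)$, then $v''_j+\langle q,v'\rangle=\langle p,v'\rangle$ for all $p\in\partial a_j(x')$ and $q\in\partial b_j(x')$. Hence $v_j''=a_j'(x';v')-b_j'(x';v')$ for all $j$, and so $v\in T_M(x)$.

Let $h=\sum_M\varepsilon_Mh_M$, with positive weights for which the series converges locally uniformly. Each $h-\varepsilon_Mh_M$ is convex, so $U_h(x)\subseteq U_{h_M}(x)$. Therefore $U_h(x)\subseteq T_S(x)$ for all $x\in S$.

Let $\bar x$ solve (P), and let $y_0\in\partial g_0(\bar x)$. By (4), we have $f_0'(\bar x;v)\ge\langle y_0,v\rangle$ on $T_S(\bar x)$, and thus on the subspace $U_h(\bar x)$. The Hahn–Banach theorem gives $p_0\in\partial f_0(\bar x)$ that agrees with $y_0$ on this subspace. So $y_0-p_0\in V_h(\bar x)$, and Lemma 5 applies. □

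*Proof of Theorem 5* We use a truncated form of the paraboloid lifting associated with Voronoi diagrams [16]:

$$h(z)=\sup\{|z|^2-|z-a|^2+d_S(a)^2:\ a\in\mathbb R^n,\ d_S(a)\le1\}.$$

This is a supremum of affine functions. It is at most $|z|^2+1$, and it equals $|z|^2$ on $S$. If $d_S(a)\le1$ and $x$ is a point of $S$ nearest to $a$, then $2a$ and $2x$ belong to $\partial h(x)$. Hence $a-x\in V_h(x)$.

Let $\bar x$ solve (P), let $y_0\in\partial g_0(\bar x)$, and put $\nu=y_0-\nabla f_0(\bar x)$. By (4) and the Lipschitz continuity of $\nabla f_0$, we have $\langle\nu,z-\bar x\rangle\le C|z-\bar x|^2$ for $z\in S$ near $\bar x$. After increasing $C$, this holds for all $z\in S$. For small $s>0$, the point $\bar x$ is then nearest in $S$ to $\bar x+s\nu$. Thus $\nu\in V_h(\bar x)$, and Lemma 5 applies. □

*Proof of Corollary 1* A semialgebraic set is a finite union of $C^2$ submanifolds [17]. Each of them is covered by countably many relatively open subsets that are also relatively open in DC surfaces. This gives Theorem 4(c).

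Every point of a DC patch lies in an $n$-dimensional convex subset of the patch, because DC functions are locally Lipschitz. The stated condition is therefore necessary for Theorem 3(c).

For sufficiency, let $K$ be a closed ball with rational center and radius, and put $\Gamma=\operatorname{co}(\{0\}\cup K)$. The countably many semialgebraic sets $\{x:x+\Gamma\subseteq S\}$ cover all points that lie in an $n$-dimensional convex subset of $S$. Let $M$ be a $C^2$ submanifold contained in one of these sets, and let $x\in M$. It suffices to cover a neighborhood of $x$ in $M$ by a ball or a DC patch contained in $S$.

If $\dim M=n$, use a ball. Otherwise, choose a unit vector $e$ that is not tangent to $M$ at $x$ and has a positive multiple in the interior of $K$. Take orthonormal coordinates $(u,v,t)$, with $t=\langle e,\cdot\rangle$, in which $M$ is locally a graph $(v,t)=(\chi(u),\omega(u))$. We may take $\chi$ and $\omega$ to be globally $C^2$. The function

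$$\psi(u,v)=\omega(u)+\Lambda\|v-\chi(u)\|_1$$

is DC. For large $\Lambda$, every point of its epigraph near $x$ differs from $(u,\chi(u),\omega(u))\in M$ by an element of $\Gamma$. Intersecting the epigraph with a small ball about $x$ gives the required patch. □

The following examples separate the conditions above.

**Example 1** Let $S$ be a circle in $\mathbb R^2$. It satisfies Theorem 4(c), but not Theorem 3(c). Moreover, Theorem 2 applies to no description of $S$, whatever the number of inequalities.

Indeed, suppose that it applies, and choose $y(x)\in\prod_i\partial g_i(x)$ for each $x\in S$. Then $S(y(x))=\{x\}$. Applying Theorem 1 to the coordinate functions and their negatives, we find $c_x>0$ such that, for all $x'\in S\setminus\{x\}$,

$$c_x|x'-x|\le\max_i\{f_i(x')-g_i(x)-\langle y_i(x),x'-x\rangle\}\le\max_i|y_i(x')-y_i(x)|\,|x'-x|.$$

The points $y(x)$ thus form an uncountable discrete subset of $\mathbb R^{2m}$, which is impossible.

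**Example 2** Let $S=\{x\in\mathbb R^3:x_3=0,\ |x|\ge1\}$. Theorem 2 applies to the description $x_3\le0$, $-x_3\le0$, $1-|x|^2\le0$, since the systems (1) are linear. However, $S$ has empty interior, and a convex subset of $S$ contains at most one point of the unit circle. By Theorem 3, no description by one inequality has strong duality. Thus the loss caused by taking a maximum, observed in [5, Example 3], can persist under every change of the constraint function and of its decomposition.

**Example 3** Fix $\alpha\in(0,1)$. Let $u:\mathbb R\to\mathbb R$ have a bounded derivative $u'\ge1$ that is $\alpha$-Hölder and nowhere differentiable. For instance, $u'$ may be a constant plus a Weierstrass function [18]. Put $S=\{x\in\mathbb R^2:x_2\ge u(x_1)\}$.

No arc of $\partial S$ lies on a DC surface of dimension at most one. Otherwise $u$ or $u^{-1}$ would be DC on an interval, and $u'$ would have bounded variation on an interval.

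Take any description of $S$, and define $h$ by (5). Lemma 4 and Baire's theorem give $x\in\partial S$ with $V_h(x)=\{0\}$. For large $C$, the point $x$ minimizes on $S$ the convex function

$$f_0(z)=z_2-u'(x_1)z_1+C|z_1-x_1|^{1+\alpha}.$$

Its gradient is $\alpha$-Hölder and is nonzero at $x$. By (6), condition (3) fails. Thus the statements of Theorem 4 can fail for a $C^{1,\alpha}$ domain, and Lipschitz continuity cannot be replaced by Hölder continuity in Theorem 5.

**Example 4** Let $(q_k)$ enumerate the rational numbers in $[0,1]$. The closed set

$$\big([0,1]\times\{0\}\big)\cup\bigcup_k\big(\{q_k\}\times[0,1/k]\big)$$

satisfies Theorem 3(c). So does $S=\{0\}\cup\{1/k:k\in\mathbb N\}\subseteq\mathbb R$. Yet no DC function $\phi$ describing this $S$ satisfies $\phi^+\ge c\,d_S$ with $c>0$. The derivative of $\phi^+$ would jump by at least $2c$ at each point $1/k$, and would not have locally bounded variation.

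## 4 Conclusions

We have studied Lagrange-type duality as a property of the feasible set. A nonempty closed set has a description by one DC inequality with strong duality exactly when it is a countable union of convex sets and DC patches. It has a finite description with multipliers for all DC objectives exactly when it satisfies the covering condition of Theorem 4, and then every description can be repaired by adding one convex function to both parts of each constraint. For objectives whose convex part has a locally Lipschitz gradient, this repair is always available.

We have not characterized the sets for which FM can be arranged for all subgradients at once, as Theorem 2 requires. For descriptions by one inequality, Theorem 3(c) is a necessary condition for this stronger property.

## Appendix

*Proof of Lemma 1* (i) The cone in the definition of FM consists of the pairs $(a,\beta)$ such that $\langle a,\cdot\rangle-\beta\le\mu\varphi$ for some $\mu\ge0$. It is contained in the closed set of pairs with $\langle a,\cdot\rangle\le\beta$ on $K$. For a pair in the latter set,

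$$\langle a,x\rangle-\beta\le|a|\,d_K(x)\le\max_{0\le\mu\le\tau|a|}\mu\varphi(x)\qquad(x\in\mathbb R^n).$$

By Sion's minimax theorem [19], one $\mu$ works for all $x$. The two sets are therefore equal.

(ii) Put $Z=C\cap K$, and let $\Lambda$ be a Lipschitz constant of $\varphi$ on $\{d_Z\le2\}$. Suppose that $d_Z(x)\le1$, and let $c$ be the projection of $x$ onto $C$. Then $\varphi(c)\le\varphi(x)+\Lambda d_C(x)$. If $\varphi(c)>0$, then $c+s(x_0-c)\in Z$ for $s=\varphi(c)/(\varphi(c)-\varphi(x_0))$. In all cases,

$$d_Z(x)\le d_C(x)+|x_0-c|\,\varphi(c)^+/|\varphi(x_0)|.$$

This proves the bound on $\{d_Z\le1\}$. It extends to every $x$ by convexity along the segment from the projection of $x$ onto $Z$ to $x$.

(iii) By strong convexity, the minimizer $x_\mu$ of $f_0+\mu\varphi$ is unique and continuous in $\mu$. Let $q(\mu)$ be the minimum value. Then

$$q(\lambda)\ge q(\mu)\ge q(\lambda)+(\mu-\lambda)\varphi(x_\mu).$$

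Letting $\mu\downarrow\lambda$ gives $\varphi(x_\lambda)\le0$. If $\lambda>0$, letting $\mu\uparrow\lambda$ gives $\varphi(x_\lambda)=0$. The assertion follows. □

The next two proofs use three elementary facts.

**(F1)** Let $U$ be open and let $A$ be closed relative to $U$. Suppose that each $x\in A$ is assigned pairs of sets $x\in O\subseteq W$, with $O$ open and with $W$ of arbitrarily small diameter. Then we can select countably many pairs such that the sets $O$ cover $A$ and the sets $W$ form a locally finite family in $U$.

To see this, put $\rho(x)=|x|+1/d_{\mathbb R^n\setminus U}(x)$, omitting the last term if $U=\mathbb R^n$. Cover each compact set $A\cap\{j\le\rho\le j+1\}$ by finitely many sets $O$ with $W\subseteq\{j-1<\rho<j+2\}$.

**(F2)** Let $f$ be rich at $x$. As $\delta\downarrow0$, the sets

$$\{z:f(z)\le f(x)+\langle p,z-x\rangle+\delta(1+|z-x|)\}$$

shrink to $x$, uniformly for $p\in\partial f(x)$.

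Indeed, strict convexity makes $f(z)-f(x)-f'(x;z-x)$ positive on each sphere $|z-x|=r$. By compactness and convexity along rays, this expression is at least $c_r|z-x|$ for $|z-x|\ge r$, where $c_r>0$.

**(F3)** Suppose that $x\in X$, and that $K=\{f\le\ell\}$ satisfies $x\in K\subseteq S$ and $\operatorname{diam}K\le1$. Then $(f,X)$ secures $x$ in each of the following cases:

- $\ell$ certifies $x$ for $f$, and $K\subseteq X$;
- $f(x_0)<\ell(x_0)$ for some $x_0\in X$.

In the first case, raising $f$ outside $X$ preserves both $K$ and the error bound. In the second case, the new sublevel set is contained in $K$, contains $x$, and still has the strictly feasible point $x_0$. Lemma 1(ii) with $C=\mathbb R^n$ then gives the error bound.

*Proof of Lemma 2* Let $A\subseteq P_k$ be closed, and let $U,V,f$ be as in the definition of tractability.

**Case 1: $C=P_k$ is convex.** We first construct a Lipschitz convex function $\gamma\ge d_C$ that vanishes on $C$ and is rich outside $C$. For $x\notin C$, a large multiple $\sigma$ of a strictly separating affine function satisfies $w+\sigma<0$ on $C$ and $w(x)+\sigma(x)>0$. Countably many of the open sets $\{w+\sigma_j>0\}$ cover the complement of $C$. With sufficiently small positive weights $c_j$, we can take

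$$\gamma=d_C+\sum_jc_j(w+\sigma_j)^+ .$$

For $x\in A\cap U$, choose $p\in\partial f(x)$ and put $\ell=f(x)+\langle p,\cdot-x\rangle+\delta$, where $\delta>0$. The open set $\{f<\ell\}$ contains $x$. Since $\gamma$ is Lipschitz and $\gamma(x)=0$, (F2) shows that $\{f\le\ell+\varepsilon\gamma\}$ is arbitrarily small when $\delta$ and $\varepsilon$ are small.

By (F1), there are such affine functions $\ell_j$ and numbers $\varepsilon_j>0$ with the following properties. The sets $\{f<\ell_j\}$ cover $A\cap U$. The compact sets $W_j=\{f\le\ell_j+\varepsilon_j\gamma\}$ lie in $V$, have diameter at most $1$, and are locally finite in $U$. By discarding repetitions, we may assume that the restrictions of the $\ell_j$ to $C$ are distinct. Define

$$\hat f=\max\Big\{f,\ \sup_j(\ell_j+\varepsilon_j\gamma)\Big\},\qquad X=C\cap\bigcup_j\{f\le\ell_j\}.$$

Local finiteness shows that $\hat f$ is finite and that (T1) holds. Also $\hat f=f$ outside $V$.

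Near a point $x\in U$, the function $\hat f$ is the maximum of $f$ and the finitely many functions $\ell_j+\varepsilon_j\gamma$ with $x\in W_j$. If $x\notin C$, all of them are rich at $x$. If $x\in C\setminus X$, then $x$ lies in no $W_j$, so $\hat f=f$ near $x$. This proves (T2).

Let $x\in X$, say $f(x)\le\ell_i(x)$. The set $C\cap\{f<\ell_i\}$ is nonempty and open in $C$, and by convexity $x$ lies in its closure. Each set $C\cap\{\ell_j=\ell_{j'}\}$, $j\ne j'$, is closed and nowhere dense in $C$. Hence there are points $z_r\to x$ in $C\cap\{f<\ell_i\}$ at which all the values $\ell_j(z_r)$ are distinct. By local finiteness, we may assume that one fixed index $j$ gives the largest of these values for every $r$.

The finite convex function

$$\theta=\max\Big\{f,\ \sup_{j'\ne j}\ell_{j'}\Big\}-\ell_j$$

is negative at every $z_r$, so $\theta(x)\le0$. Moreover,

$$\hat f-\ell_j\ge\max\{\theta,\varepsilon_jd_C\},\qquad\{\hat f\le\ell_j\}=C\cap\{\theta\le0\}\subseteq X\cap W_j .$$

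Lemma 1(ii) shows that $\ell_j$ certifies $x$ for $\hat f$. The first case of (F3) gives (T3).

**Case 2: $P_k$ lies in one of the patches $E\cap B\subseteq S$.** Write $E=\{a-b\le\langle e,\cdot\rangle\}$ as before, and take $\hat f=f$.

Each point of $A\cap U$ is the center of arbitrarily small closed cylinders, with axis $e$, whose top faces lie in the interior of $E$. By (F1), choose such cylinders $Q_j\subseteq V\cap B$ that cover $A\cap U$ and are locally finite in $U$. Put $X=E\cap\bigcup_jQ_j$. Then (T1) and (T2) hold.

Let $x\in X$. If $x$ is interior to $E$, it is interior to $S$. Take an affine function supporting $f$ at $x$ and add a small positive constant. By (F2), the second case of (F3) applies with $x_0=x$.

Now let $a(x)-b(x)=\langle e,x\rangle$. Then $x+se\in X$ for small $s>0$. Since $f$ is rich at $x$, there is a ball $N\subseteq B$ about $x$ on which $f-\varepsilon a$ is convex for all small $\varepsilon>0$. The function $a$ is constant along $e$, so we can choose a subgradient $p$ of $f-\varepsilon a$ at $x$, relative to $N$, with $\langle p,e\rangle=f'(x;e)$. Choose also $q\in\partial b(x)$, and note that $\langle q,e\rangle=0$. Put

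$$\ell(z)=f(x)+\langle p+\varepsilon q+\varepsilon e,z-x\rangle .$$

For $z\in N$, the subgradient inequalities give

$$f(z)-\ell(z)\ge\varepsilon\big(a(z)-a(x)-\langle q+e,z-x\rangle\big)\ge\varepsilon\big(a(z)-b(z)-\langle e,z\rangle\big).$$

Since $p+\varepsilon\partial a(x)\subseteq\partial f(x)$, the slope of $\ell$ is within $O(\varepsilon)$ of $\partial f(x)$. By (F2), for small $\varepsilon$ the set $\{f\le\ell\}$ lies in $N$ and has diameter at most $1$. The displayed inequality then places it in $E\cap B\subseteq S$.

Finally, $(f-\ell)(x)=0$ and $(f-\ell)'(x;e)=-\varepsilon<0$. The second case of (F3) applies with $x_0=x+se$ for small $s>0$. This proves (T3). □

*Proof of Lemma 3* The hypothesis passes to closed subsets of $A$, so it suffices to prove that $A$ is tractable. Let $U,V,f$ be given. Apply the tractability of $A\cap A'$ to obtain a function $f^{(0)}$ and a set $X_0$. The set $U_0=U\setminus X_0$ is open, $f^{(0)}$ is rich on it, and $A\cap U_0$ is disjoint from $A'$.

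By (F1), there are closed balls $B_j$ and open balls $V_j$, $j\ge1$, such that:

- $B_j\subseteq V_j\subseteq V\cap U_0$;
- the $B_j$ cover $A\cap U_0$, and the $V_j$ are locally finite in $U_0$;
- every $A\cap B_j$ is tractable.

Proceed recursively. Apply the tractability of $A\cap B_j$ to the open sets $U_{j-1}$ and $V_j\cap U_{j-1}$ and to the function $f^{(j-1)}$. This gives $f^{(j)}$ and $X_j$. Put $U_j=U_{j-1}\setminus X_j$. This set is open, and $f^{(j)}$ is rich on it. Define

$$\hat f=\sup_jf^{(j)},\qquad X=\bigcup_{j\ge0}X_j .$$

Outside $U_0$, all the functions $f^{(j)}$ agree. Each point of $U_0$ has a neighborhood meeting only finitely many $V_j$. On that neighborhood, $\hat f=f^{(J)}$ and $U\setminus X$ coincides with $U_J$, for all large $J$. Hence $\hat f$ is finite and convex, $U\setminus X$ is open, and $\hat f$ is rich on $U\setminus X$. All changes occur inside $V$, and $X\subseteq S\cap V$.

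A point of $A\cap U$ lies either in $X_0$ or in some $B_j$. In the latter case it belongs to $X_0\cup\dots\cup X_j$. This proves (T1) and (T2).

No step after the $j$th changes the function on $X_j$. Thus every convex $\tilde f\ge\hat f$ that equals $\hat f$ on $X$ satisfies $\tilde f\ge f^{(j)}$ and equals $f^{(j)}$ on $X_j$. Since $(f^{(j)},X_j)$ secures the points of $X_j$, so does $(\hat f,X)$. This proves (T3). □

*Proof of Lemma 4* Let $k=\dim U_h(x)$. If $k=n$, take $M=\mathbb R^n$. Otherwise, permute the coordinates so that the projection $\pi:\mathbb R^k\times\mathbb R^{n-k}\to\mathbb R^{n-k}$ is an isomorphism on $V_h(x)$. Then $\pi$ is injective on $\partial h(x)$, and $\pi(\partial h(x))$ has nonempty interior.

Let $e_1,\dots,e_{n-k}$ be the standard basis of $\mathbb R^{n-k}$. Choose a rational vector $p^0$ and a rational $\delta>0$ such that $p^0$ and all $p^j=p^0+\delta e_j$ lie in $\pi(\partial h(x))$. Let $s^j=(r^j,p^j)$ be their unique preimages in $\partial h(x)$. The functions

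$$m_j(z')=\min_{z''}\{h(z',z'')-\langle p^j,z''\rangle\},\qquad j=0,\dots,n-k,$$

are finite and convex. Write $x=(x',x'')$. At $z'=x'$, each minimum is attained at $x''$, and

$$\partial m_j(x')=\{r:(r,p^j)\in\partial h(x)\}=\{r^j\}.$$

Therefore the DC surface $M$ given by $z''_j=(m_0(z')-m_j(z'))/\delta$, $j=1,\dots,n-k$, contains $x$, and its defining functions are differentiable at $x'$. Its tangent space at $x$ is given by the equations $\langle s^j-s^0,v\rangle=0$. The vectors $s^j-s^0$ form a basis of $V_h(x)$, so $T_M(x)=U_h(x)$.

The surface depends only on $k$, the permutation, $p^0$ and $\delta$. Hence only countably many surfaces occur. □

*Proof of Lemma 5* If no constraint is active at $\bar x$, then $\bar x$ is interior to $S$. By (4), we have $y_0\in\partial f_0(\bar x)$, and $\lambda=0$ works.

Otherwise, let constraint $i$ be active. Write $y_0=p_0+\mu(s-s')$ with $p_0\in\partial f_0(\bar x)$, $\mu\ge0$ and $s,s'\in\partial h(\bar x)$. Choose $p\in\partial f_i(\bar x)$ and $q\in\partial g_i(\bar x)$, and let $r$ be a subgradient of $\sum_{j\ne i}\max\{f_j,g_j\}$ at $\bar x$. Both $p$ and $q$ are subgradients of $\max\{f_i,g_i\}$ at $\bar x$. Hence

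$$p+(s+q+r)\in\partial(f_i+H)(\bar x),\qquad y_i:=q+(s'+p+r)\in\partial(g_i+H)(\bar x).$$

The difference of these two vectors is $s-s'$. Thus (3) holds with $\lambda_i=\mu$, with $\lambda_j=0$ for $j\neq i$, and with arbitrary $y_j\in\partial(g_j+H)(\bar x)$ for $j\ne i$. □

## References

1. Goberna, MA, Jeyakumar, V, López, MA: Necessary and sufficient constraint qualifications for solvability of systems of infinite convex inequalities. Nonlinear Anal. **68**, 1184–1194 (2008)
2. Asplund, E: Differentiability of the metric projection in finite-dimensional Euclidean space. Proc. Am. Math. Soc. **38**, 218–219 (1973)
3. Martínez-Legaz, JE, Volle, M: Duality in DC programming: the case of several DC constraints. J. Math. Anal. Appl. **237**, 657–671 (1999)
4. Harada, R, Kuroiwa, D: Lagrange-type duality in DC programming. J. Math. Anal. Appl. **418**, 415–424 (2014)
5. Harada, R, Kuroiwa, D: Lagrange-type duality in DC programming problems with equivalent DC inequalities. J. Inequal. Appl. **2016**, 276 (2016)
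6. Correa, R, López, MA, Pérez-Aros, P: Optimality conditions in DC constrained mathematical programming problems. arXiv:2207.14059 (2022)
7. Fajardo, MD, Vidal-Nunez, J: A new insight into Lagrange duality on DC optimization. arXiv:2503.20931 (2025)
8. Le Thi, HA, Pham Dinh, T, Huynh, VN: Exact penalty and error bounds in DC programming. J. Glob. Optim. **52**, 509–535 (2012)
9. Pokorný, D, Zajíček, L: On sets in $\mathbb R^d$ with DC distance function. arXiv:1904.12223 (2019)
10. Zajíček, L: On the differentiation of convex functions in finite and infinite dimensional spaces. Czechoslov. Math. J. **29**, 340–348 (1979)
11. Veselý, L, Zajíček, L: Delta-convex mappings between Banach spaces and applications. Diss. Math. **289**, 1–52 (1989)
12. Gould, FJ, Tolle, JW: A necessary and sufficient qualification for constrained optimization. SIAM J. Appl. Math. **20**, 164–172 (1971)
13. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
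14. Hartman, P: On functions representable as a difference of convex functions. Pac. J. Math. **9**, 707–713 (1959)
15. Robinson, SM: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271–273 (1975)
16. Edelsbrunner, H, Seidel, R: Voronoi diagrams and arrangements. Discrete Comput. Geom. **1**, 25–44 (1986)
17. Bochnak, J, Coste, M, Roy, M-F: Real Algebraic Geometry. Springer, Berlin (1998)
18. Hardy, GH: Weierstrass's non-differentiable function. Trans. Am. Math. Soc. **17**, 301–325 (1916)
19. Sion, M: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
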